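\documentclass[a4paper]{article}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\pur}[1]{|#1\rangle\langle #1|}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A single noisy qubit as a universal engineered reservoir}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a finite quantum system whose only contact with the environment is one ancilla qubit with fixed Markovian noise, and we ask what can be achieved by designing a time-independent local Hamiltonian. If the noise is non-unital, every GKSL dynamics with $m$ bounded noise operators can be reproduced up to time $T$ and error $\eps$, from every initial state, with polynomial slowdown. The construction uses $O(m+\log(T/\eps))$ noiseless helper qubits and preserves geometric locality. If the noise operators of the ancilla also share an eigenvector, a pure state stabilized by that dynamics is stabilized exactly, again with polynomial slowdown. Both conditions on the noise are necessary for this. Under these two conditions, the unique ground state of any finite-range frustration-free qubit Hamiltonian can be stabilized with no helpers at all, by a finite-range Hamiltonian with the ancilla at a corner of the lattice. In this helper-free setting we prove polynomial convergence time for normal matrix product states and for the planar toric code state, and give no bound in general. Finally, we characterize the pure states that can be stabilized through few-body couplings when helpers are allowed and no geometry is imposed.
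\end{abstract}

\section{Introduction}

A well-designed environment can drive a many-body system to an entangled state and keep it there. Local dissipation stabilizes every unique ground state of a frustration-free Hamiltonian, and it can perform universal quantum computation \cite{VWC,Kraus,TV12,TV14}. These schemes require dissipation throughout the system. Their standard static implementation uses one damped qubit for each noise operator \cite{VWC,ZMC}, and polynomial error bounds for it were proved in \cite{Kashyap}.

Chittaro \cite{Chittaro} studies the opposite extreme. A single ancilla qubit is subject to a given noise, nothing is measured, and all controls are constant. She derives necessary conditions for the stabilization of a pure state of an $N$-level system and completes the analysis for $N=2$. In particular, the noise must be non-unital and its operators simultaneously triangularizable. The couplings in \cite{Chittaro} are arbitrary matrices. For $n$ qubits they are therefore $n$-body interactions in general, and the convergence time is not estimated. This leaves open whether the architecture can be used for large systems.

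We show that, up to polynomial overhead and with the aid of noiseless helper qubits, it can do everything that a fully engineered reservoir can do. The Hamiltonian is always static, and no qubit is ever initialized.
\begin{enumerate}
\item An ancilla with any non-unital noise approximately reproduces any Markovian reservoir. The number of helpers is linear up to a logarithmic term, the slowdown is polynomial, and locality is preserved (Theorem~\ref{thm:sim}).
\item Under the two noise conditions of \cite{Chittaro}, a pure state stabilized by the reservoir is stabilized \emph{exactly}, with polynomial slowdown (Theorem~\ref{thm:exact}).
\item With helpers allowed, a pure state can be stabilized through $k$-body operators if and only if the two noise conditions hold and the state is determined by the sums of $k$-body operators that annihilate it (Theorem~\ref{thm:char}). No geometry or time bound is asserted here.
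\item Under the two noise conditions, every unique ground state of a finite-range frustration-free Hamiltonian on a cube of qubits is stabilized by a finite-range Hamiltonian \emph{without helpers} (Theorem~\ref{thm:ff}). For normal matrix product states and for the planar toric code state, the convergence time is polynomial (Theorem~\ref{thm:ex}).
\end{enumerate}
The polynomials have high degree, and we have not tried to optimize them.

One dissipative element is known to go a long way when time-dependent control or feedback is available \cite{LV,BG,JTV}. For static dynamics, the results we know of concern special families, such as Gaussian states of bosonic lattices \cite{YC,ZV} and the vacuum of excitation-conserving spin networks \cite{BB}. Closest to Theorem~\ref{thm:ff} is \cite{Langbehn}, where particular frustration-free chains are cooled by measurements on a single link.

Our construction combines several known tools: perturbed test functions \cite{Kurtz}, secular averaging \cite{Davies}, and the use of a fermionic mode of an uninitialized spin chain as a bus \cite{Yao}. The idea that any non-unital noise can power a refrigerator comes from the circuit model \cite{BGH}. Small local Schmidt rank was used in \cite{JTV} to expose a subsystem that can be cooled. Here we use it to find room for the helpers inside the system.

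Section~\ref{sec:problem} sets up the problem, and Section~\ref{sec:tools} contains two approximation lemmas. Necessary conditions are derived in Section~\ref{sec:nec}. The construction occupies Section~\ref{sec:constr}, and it is applied to exact stabilization in Section~\ref{sec:exact}. Section~\ref{sec:examples} treats the two families of examples.

\section{Statement of the problem}\label{sec:problem}

All systems are finite-dimensional, and we work in the Heisenberg picture. A \emph{generator} is a map of GKSL form $i[H,\cdot]+\sum_j\cD_{L_j}$, where $H=H^\dagger$ and
\[
\cD_L(X)=L^\dagger XL-\tfrac12\{L^\dagger L,X\}.
\]
The system of interest $\mathbf S$ has dimension at least two. The ancilla $\mathbf A$ is a qubit whose noise operators $\ell_k$ are fixed once and for all. A \emph{device} consists of a noiseless, possibly trivial, system of \emph{helpers} $\mathbf C$ and a constant Hamiltonian $H$ on $\mathbf{ACS}$. Its generator is
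\begin{equation}\label{eq:device}
\cG=i[H,\cdot]+\sum_k\cD_{\ell_k},
\end{equation}
with the $\ell_k$ acting on $\mathbf A$ only. We write $\rho(t)$ for the joint state and $\rho_S(t)$ for the reduced state of $\mathbf S$. The device \emph{stabilizes} a unit vector $\psi$ if $\rho_S(t)\to\pur\psi$ for every $\rho(0)$. Two properties of the noise will matter:
\begin{itemize}
\item[(N1)] it is non-unital, that is, $\sum_k[\ell_k,\ell_k^\dagger]\neq0$;
\item[(N2)] the $\ell_k$ have a common eigenvector, which we then call $\ket0$.
\end{itemize}

A \emph{reservoir} is a generator on $\mathbf S$,
\begin{equation}\label{eq:target}
\cL=i[h,\cdot]+\sum_{j=1}^m\cD_{L_j},\qquad \|L_j\|\le1,\quad\|h\|\le m .
\end{equation}
The devices that imitate it will have the following shape.

\begin{definition}
A \emph{chain device} for \eqref{eq:target} is a device whose helpers are qubits, arranged in a row that starts with the ancilla, and whose Hamiltonian is
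\[
H=H_{\rm row}+\sum_{j=1}^m\big(C_j\otimes L_j+C_j^\dagger\otimes L_j^\dagger\big)+h/s,\qquad s\ge1 .
\]
Here $H_{\rm row}$ has one term for each window of five consecutive qubits, and $C_j$ acts on two adjacent helpers, three places further along the row than $C_{j-1}$. These terms and the $C_j$ are bounded by a constant that depends only on the noise.
\end{definition}

Suppose that $h$ and the $L_j$ have finite range on a box in $\mathbb Z^D$, with boundedly many $L_j$ per site. Number the $L_j$ along a path that snakes through the box, adding a zero operator at any site that has none. If the row is laid along this path, a chain device has finite range and boundedly many helpers per site. We can now state our question.

\medskip\noindent
\textbf{(Q)} \emph{For which noises can a chain device imitate every reservoir with polynomial overhead? Which pure states can be stabilized exactly, and when can the helpers be dispensed with?}

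\begin{remark}
In \cite{Chittaro} the Hamiltonian of $\mathbf S$ is prescribed and the coupling is unrestricted. Here the whole static Hamiltonian is designed, subject to locality. A prescribed local drift on $\mathbf S$ must therefore be cancelled by a static local counterterm.
\end{remark}

\subsection{Notations}

For a qubit we set $\sigma^-=\ket0\bra1=(\sigma^+)^\dagger$, $\hat n=\pur1$ and $Z=1-2\hat n$. Tensor factors equal to the identity are omitted. For $0\le q\le 1$ we write
\[
\cD^q_L=\cD_L+q\,\cD_{L^\dagger}.
\]
The symbol $\|\cdot\|$ denotes the operator norm and the induced norm on maps. In this norm $e^{t\cG}$ is a contraction. The dual of $\cG$, acting on states, is $\cG_*$. A generator with noise operators $G_k$ obeys the product rule
\begin{equation}\label{eq:product}
\cG(XY)=\cG(X)Y+X\cG(Y)+\sum_k[G_k^\dagger,X][Y,G_k].
\end{equation}
We use two standard facts.
\begin{itemize}
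\item[(F1)] The support of an equilibrium is invariant under each $G_k$ and under $iH+\frac12\sum_kG_k^\dagger G_k$ \cite{BN}.
\item[(F2)] If the equilibrium is unique, every trajectory converges to it \cite{BN,SW}.
\end{itemize}

\section{Simulation of one generator by another}\label{sec:tools}

Let $\cL$ be a generator and $\mathfrak A$ an $\cL$-invariant linear space of operators, by default the space of all operators. Let $\cG$ be a generator on a possibly larger system. We are interested in the estimate
\begin{equation}\label{eq:sim}
\|e^{st\cG}X-e^{t\cL}X\|\le\eps\|X\|\qquad(X\in\mathfrak A,\ 0\le t\le T),
\end{equation}
where $T\ge1$ is the horizon, $0<\eps<1$ the error and $s$ the slowdown.

A quantity is called \emph{polynomial} if it is bounded by a polynomial in $T$, $1/\eps$, and the number and norms of the operators from which the construction starts. The polynomial may depend on the noise of the ancilla, but not on the dimension of $\mathbf S$. When $\cG$ depends on a large parameter, we say that it \emph{simulates} $\cL$ if \eqref{eq:sim} holds as soon as the parameter exceeds a polynomial threshold.

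Simulations can be composed by running the second one with horizon $sT$. The errors add and the slowdowns multiply. We will compose a bounded number of them, so all parameters stay polynomial.

\begin{lemma}\label{lem:corr}
Let $\cR$ be a linear map on $\mathfrak A$, with values in the operators of the larger system. Suppose that
\[
\|\cR X\|\le\delta\|X\|,\qquad\|s\cG(X+\cR X)-\cL X\|\le\delta\|X\|\qquad(X\in\mathfrak A).
\]
Then \eqref{eq:sim} holds with $\eps=\delta(2+T+T\|\cL\|)$.
\end{lemma}

\begin{proof}
Set $\mathcal JX=X+\cR X$. Then $\|s\cG\mathcal J-\mathcal J\cL\|\le\delta(1+\|\cL\|)$, and
\[
e^{st\cG}\mathcal J-\mathcal Je^{t\cL}=\int_0^te^{s(t-u)\cG}(s\cG\mathcal J-\mathcal J\cL)e^{u\cL}\,du .
\]
Removing $\cR$ from the two terms on the left costs at most $2\delta$.
\end{proof}

We call $\cR$ a \emph{corrector}. The next lemma is a form of adiabatic elimination that needs no assumption on the initial state of the eliminated system.

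Let $\cG_0$ be a generator on an auxiliary system, with noise operators $G_k$ and an equilibrium $\omega$. We regard $\omega$ as a functional, and also as the partial expectation over the auxiliary system. Given a Hermitian operator $W=\sum_\alpha w_\alpha\otimes F_\alpha$, set
\[
v_\alpha=-\cG_0w_\alpha,\qquad V=-\cG_0W=\sum_\alpha v_\alpha\otimes F_\alpha,\qquad\Lambda=\frac1{2i}\,\omega([V,W]).
\]

\begin{lemma}\label{lem:elim}
Let $H$ be a Hamiltonian on the second factor. Suppose that the number of terms of $W$, the norms of $w_\alpha,v_\alpha,F_\alpha,H$, and the integrals
\[
\int_0^\infty\|e^{t\cG_0}z-\omega(z)\|\,dt,\qquad z\in\{v_\alpha w_\beta,\ w_\beta v_\alpha\},
\]
are polynomial. Then, for large $1/g$, the generator $\cG=\cG_0+i[gV+g^2(H+\Lambda),\cdot]$ simulates
\[
\cL X=i[H,X]+\sum_k\omega\big(\cD_{[G_k,W]}X\big)
\]
with slowdown $g^{-2}$.
\end{lemma}

\begin{proof}
For $X$ on the second factor, put
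\[
X_1=i[W,X],\qquad Y=i[V,X_1],\qquad X_2=\int_0^\infty\big(e^{t\cG_0}Y-\omega(Y)\big)\,dt .
\]
Their norms are at most a polynomial times $\|X\|$. We have $\cG_0X=0$, $\cG_0X_1=-i[V,X]$ and $\cG_0X_2=\omega(Y)-Y$. With $\cR X=gX_1+g^2X_2$ this gives
\[
g^{-2}\cG(X+\cR X)=\omega(Y)+i[H+\Lambda,X]+ig[V,X_2]+i[H+\Lambda,\cR X].
\]
The last two terms are at most a polynomial times $g\|X\|$.

It remains to compute $\omega(Y)$, where $Y=VXW+WXV-VWX-XWV$. Apply \eqref{eq:product} to $W\cdot XW$ and use $\omega\circ\cG_0=0$. We obtain
\[
\omega(VXW+WXV)=\sum_k\omega\big([G_k,W]^\dagger X[G_k,W]\big).
\]
For $X=1$ this identity determines the Hermitian part of $\omega(VW)$, whose anti-Hermitian part is $i\Lambda$. Hence $\omega(Y)=\sum_k\omega(\cD_{[G_k,W]}X)-i[\Lambda,X]$, and Lemma~\ref{lem:corr} applies.
\end{proof}

\section{Necessary conditions}\label{sec:nec}

Helpers do not remove the two obstructions on the noise that appear in \cite{Chittaro}.

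\begin{proposition}\label{prop:noise}
Let $\kappa=\|\sum_k[\ell_k,\ell_k^\dagger]\|$. Any device started in the maximally mixed state satisfies $\rho_S(t)\le e^{\kappa t}/\dim\mathbf S$. If a device stabilizes a pure state, then {\rm(N1)} and {\rm(N2)} hold.
\end{proposition}

\begin{proof}
By positivity, $\frac d{dt}e^{t\cG_*}1=e^{t\cG_*}\sum_k[\ell_k,\ell_k^\dagger]\le\kappa\,e^{t\cG_*}1$. This proves the bound, and hence the necessity of (N1).

If (N2) fails, the $\ell_k$ generate all $2\times2$ matrices, by Burnside's theorem. Let $\cK$ be the support of an equilibrium of maximal rank. By convexity, $\cK$ contains the support of every equilibrium. By (F1) it is invariant under all operators on $\mathbf A$, and therefore also under $H$. The same is then true of $\cK^\perp$, which would carry an equilibrium if it were nonzero. So there is an equilibrium of full rank, and its reduced state is not pure.
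\end{proof}

Thus a unital ancilla cannot imitate any reservoir that moves the maximally mixed state. Moreover, preparing $n$ qubits with fidelity $1/2$ takes time at least $(n-1)\ln2/\kappa$, so a slowdown growing with the size is unavoidable.

Restrictions on the couplings give a further obstruction. Let $\cV$ be a complex linear space of operators on $\mathbf S$ that contains the identity and is closed under adjoints. The main example is the span of all operators acting on at most $k$ qubits. A device is \emph{$\cV$-admissible} if $H$ is a sum of terms $X\otimes N$, with $X$ acting on $\mathbf{AC}$ and $N\in\cV$.

\begin{proposition}\label{prop:ann}
If a $\cV$-admissible device stabilizes $\psi$, then
\begin{equation}\label{eq:ann}
\bigcap\{\ker N:\ N\in\cV,\ N\psi=0\}=\mathbb C\psi .
\end{equation}
\end{proposition}

\begin{proof}
Take an equilibrium $\rho$. Its reduced state is $\pur\psi$, so $\rho=\sigma\otimes\pur\psi$ for some state $\sigma$ of $\mathbf{AC}$. Let $\bar H=\bra\psi H\ket\psi$, an operator on $\mathbf{AC}$. Multiplying $\cG_*\rho=0$ on the left by $1-\pur\psi$ gives $(H-\bar H)\rho=0$. Consequently $\sigma$ is an equilibrium of $i[\bar H,\cdot]+\sum_k\cD_{\ell_k}$.

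In a basis of $\mathbf{AC}$, the entries of $(H-\bar H)\sigma$ belong to $\cV$ and annihilate $\psi$. They therefore annihilate each unit vector $\varphi$ in the intersection in \eqref{eq:ann}. Then $\sigma\otimes\pur\varphi$ is also an equilibrium, which forces $\varphi\in\mathbb C\psi$.
\end{proof}

\section{Reproducing any reservoir}\label{sec:constr}

We first merge all noise operators into a single one. A spin chain then carries this operator to one qubit, which is finally coupled to the ancilla. If the ancilla is hot, a short refrigerator is inserted.

\subsection{From many noise operators to one}\label{sec:tags}

The noise operator $\sum_jL_j$ would produce interference between different $j$. We remove the interference by attaching a different frequency to each $j$.

Fix $q\in[0,1]$ and a partition of $\{1,\dots,m\}$ into groups $J_1,\dots,J_p$. For each $a$, introduce a \emph{tag} with orthonormal basis $\ket0$ and $\ket j$, $j\in J_a$. A group with one element gives a qubit. On tag $a$, let $o_a=\pur0$, $e_j=\pur j$ and $Z'_a=2o_a-1$. Put $c_a=\sqrt{1+q|J_a|}$ and, for $j\in J_a$,
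\[
t_j=Z'_1\cdots Z'_{a-1}\ket0\bra j,\qquad M_j=c_a\,t_j^\dagger\otimes L_j,\qquad M_{-j}=\sqrt\lambda\,t_j .
\]
The strings of $Z'$ will cancel in Section~\ref{sec:line}. Set $K=\sum_{j=1}^m j\,e_j$ and $F=\sum_{0<|j|\le m}M_j$, and define
\[
\cL_1=i[h,\cdot]+\sum_{0<|j|\le m}\cD^q_{M_j},\qquad\cL_2=i[h+\Omega K,\cdot]+\cD^q_F .
\]

\begin{lemma}\label{lem:tags}
For large $\lambda$, $\cL_1$ simulates $\cL_0=i[h,\cdot]+\sum_j\cD^{q^2}_{L_j}$. For large $\Omega$, $\cL_2$ simulates $\cL_1$ on the operators commuting with $K$. In both cases $s=1$.
\end{lemma}

\begin{proof}
For $X$ acting on $\mathbf S$,
\[
\cL_1X=i[h,X]+\sum_a\sum_{j\in J_a}c_a^2\big(o_a\otimes\cD_{L_j}X+q\,e_j\otimes\cD_{L_j^\dagger}X\big).
\]
Let $\cE=\sum_j\cD^q_{t_j}$. Then $\cE e_j=qo_a-e_j$ for $j\in J_a$, and hence
\[
c_a^2o_a+\cE o_a=1,\qquad c_a^2e_j+\cE(c_a^2e_j+qo_a)=q .
\]
The corrector
\[
\cR X=\frac1\lambda\sum_a\sum_{j\in J_a}\Big(o_a\otimes\cD_{L_j}X+q(c_a^2e_j+qo_a)\otimes\cD_{L_j^\dagger}X\Big)
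\]
therefore satisfies $\cL_1(X+\cR X)-\cL_0X=(\cL_1-\lambda\cE)\cR X$. Since $\cL_1-\lambda\cE$ does not depend on $\lambda$, Lemma~\ref{lem:corr} gives the first claim.

For the second claim, note that $[K,h]=0$ and $[K,M_j]=jM_j$ for all positive and negative $j$. So $\cL_1$ preserves the commutant of $K$. For $X$ in this commutant, $\cL_2X=\cL_1X+\sum_{j\ne k}\mathcal C_{jk}X$, where
\[
\mathcal C_{jk}X=M_j^\dagger XM_k+qM_kXM_j^\dagger-\tfrac12\{M_j^\dagger M_k+qM_kM_j^\dagger,X\}.
\]
We have $[K,\mathcal C_{jk}X]=(k-j)\mathcal C_{jk}X$. The corrector $\cR=\frac i\Omega\sum_{j\ne k}\mathcal C_{jk}/(k-j)$ cancels these cross terms. It leaves the remainder $(i[h,\cdot]+\cD^q_F)\cR X$, which is at most a polynomial times $\|X\|/\Omega$.
\end{proof}

\subsection{A transmission line}\label{sec:line}

Take qubits $x=0,\dots,\nu-1$ and set $b_x=\sigma_x^-\prod_{y>x}Z_y$. These operators satisfy the canonical anticommutation relations. Their strings point away from qubit $0$, which will be the damped one. Define
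\[
\cG_0=i[H_{\rm line},\cdot]+\cD^q_{\sigma_0^-},\qquad H_{\rm line}=i\sum_{x=0}^{\nu-2}\big(b_{x+1}^\dagger b_x-b_x^\dagger b_{x+1}\big).
\]
With $\Gamma=(1+q)/2$ and $b_{-1}=b_\nu=0$, we have
\begin{equation}\label{eq:linear}
\cG_0b_x=b_{x-1}-b_{x+1}-\Gamma\delta_{x0}\,b_0 .
\end{equation}
The diagonal product state $\omega$ with occupation $\bar n=q/(1+q)$ is an equilibrium. It satisfies $\omega(b_x^\dagger b_y)=\bar n\delta_{xy}$ and $\omega(b_xb_y)=0$.

\begin{lemma}\label{lem:relax}
For $u,v\in\{b_x,b_x^\dagger:0\le x<\nu\}$, we have $\|e^{t\cG_0}(uv)-\omega(uv)\|\le6e^{-t/(12\nu^4)}$.
\end{lemma}

\begin{proof}
Write $u_t=e^{t\cG_0}u$. By \eqref{eq:linear}, $u_t$ is a linear combination of the $b_x$ or of the $b_x^\dagger$. Appendix~\ref{app} shows that $\|u_t\|^2\le3e^{-t/(12\nu^4)}$.

The commutator of $\sigma_0^\pm$ with such a combination is a multiple of $P=\prod_xZ_x$, and $P^2=1$. So the last term of \eqref{eq:product} for the product $u_tv_t$ is a scalar. It follows that $e^{t\cG_0}(uv)-u_tv_t$ is a scalar. Applying $\omega$ identifies it, and gives $e^{t\cG_0}(uv)-\omega(uv)=u_tv_t-\omega(u_tv_t)$.
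\end{proof}

Now take $\nu=2p+1$. Write $F=\sum_aF_a$, where
\[
F_a=Z'_1\cdots Z'_{a-1}f_a,\qquad f_a=\sum_{j\in J_a}\big(c_a\ket j\bra0\otimes L_j+\sqrt\lambda\,\ket0\bra j\big).
\]

\begin{lemma}\label{lem:line}
Let $V=\Gamma\sum_a(b_{2a}^\dagger\otimes F_a+b_{2a}\otimes F_a^\dagger)$. For large $1/g$, the generator
\[
\cL_3=\cG_0+i[gV+g^2(h+\Omega K),\cdot]
\]
simulates $\cL_2$ with slowdown $g^{-2}$.
\end{lemma}

\begin{proof}
Set $w_a=\sum_{k=0}^pb_{2k}+\Gamma\sum_{k=1}^ab_{2k-1}$. Under \eqref{eq:linear} both sums telescope, and
\[
\cG_0w_a=-\Gamma b_0+\Gamma(b_0-b_{2a})=-\Gamma b_{2a}.
\]
Thus $V=-\cG_0W$ for $W=\sum_a(w_a^\dagger\otimes F_a+w_a\otimes F_a^\dagger)$. Lemma~\ref{lem:relax} provides the integrability required in Lemma~\ref{lem:elim}. Since
\[
[\sigma_0^-,W]=P\otimes F,\qquad[\sigma_0^+,W]=-P\otimes F^\dagger,
\]
the effective dissipator is $\cD^q_F$. Finally, $\omega(VW)=\Gamma\big((1-\bar n)F^\dagger F+\bar nFF^\dagger\big)$ is Hermitian, so $\Lambda=0$.
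\end{proof}

The strings are removed by the diagonal unitary $U=\prod_a\prod_{x>2a}(-1)^{\hat n_x(1-o_a)}$. Because $f_a$ anticommutes with $Z'_a$,
\[
U\sigma_x^\pm U=\sigma_x^\pm\prod_{a:\,2a<x}Z'_a,\qquad Uf_aU=f_a\prod_{x>2a}Z_x .
\]
Conjugation by $U$ therefore turns $\cL_3$ into $i[H_3,\cdot]+\cD^q_{\sigma_0^-}$, with
\begin{equation}\label{eq:H3}
H_3=i\sum_{x=0}^{2p-1}\zeta_x\big(\sigma_{x+1}^+\sigma_x^--\sigma_{x+1}^-\sigma_x^+\big)+g\Gamma\sum_{a=1}^p\big(\sigma_{2a}^+f_a+\sigma_{2a}^-f_a^\dagger\big)+g^2(h+\Omega K).
\end{equation}
Here $\zeta_{2a}=Z'_a$ for $a\ge1$, and $\zeta_x=1$ otherwise. This Hamiltonian is local when the helpers are ordered as
\[
0,\ 1,\ 2,\ \text{tag }1,\ 3,\ 4,\ \text{tag }2,\ \dots,\ 2p-1,\ 2p,\ \text{tag }p .
\]
The unitary $U$ commutes with the operators on $\mathbf S$ and with the diagonal operators on the helpers. All estimates for such operators carry over, and from now on we use the form \eqref{eq:H3}.

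\subsection{Coupling to the ancilla}

Subtracting scalars from the $\ell_k$ changes \eqref{eq:device} only by a Hamiltonian term on $\mathbf A$, which a constant field can cancel. Under (N2) we may therefore assume, and we will, that $\ell_k\ket0=0$ for all $k$.

\begin{lemma}\label{lem:anc}
Assume {\rm(N1)}. There are $q\in[0,1)$, a Hermitian operator $V_A$ on $\mathbf A$ and qubit $0$, and a Hermitian operator $\Lambda$ on qubit $0$, depending only on the noise, with the following property. For any Hamiltonian $H'$ on a system that contains qubit $0$ but not $\mathbf A$, and for large $1/g'$, the device
\[
H=g'V_A+g'^2(H'+\Lambda)
\]
simulates $i[H',\cdot]+\cD^q_{\sigma_0^-}$ with slowdown $g'^{-2}$. If {\rm(N2)} also holds, one can take $q=0$, $V_A\ket{00}=0$ and $\Lambda\ket0=0$.
\end{lemma}

\begin{proof}
Let $\cD=\sum_k\cD_{\ell_k}$. Identify $x,y\in\mathbb R^3$ with the traceless Hermitian matrices $X=x\cdot\vec\sigma$ and $Y=y\cdot\vec\sigma$. Define a real matrix $\mathsf B$ by $\cD X=(\mathsf Bx)\cdot\vec\sigma+\text{scalar}$. Since $X^2$ is a scalar, \eqref{eq:product} gives
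\[
4\,x\cdot\mathsf Bx=-\sum_k\operatorname{tr}\big([\ell_k,X]^\dagger[\ell_k,X]\big).
\]
If this vanished for some $x\ne0$, all the $\ell_k$ would commute with $X$. They would then be normal, contrary to (N1). So the eigenvalues of $\mathsf B$ have negative real parts, and the ancilla relaxes exponentially to a unique equilibrium $\omega$. By (N1), its Bloch vector $\mathbf r$ is nonzero.

Consider the positive semidefinite form $\beta(u,v)=\sum_k\omega([\ell_k,u]^\dagger[\ell_k,v])$. By \eqref{eq:product}, $\beta(X,Y)=-\omega(\cD(X)Y+X\cD(Y))$. Hence
\[
\operatorname{Im}\beta(X,Y)=-\mathbf r\cdot(\mathsf Bx\times y+x\times\mathsf By)=-\mathbf r\cdot(\operatorname{tr}\mathsf B-\mathsf B^T)(x\times y).
\]
The eigenvalues of $\operatorname{tr}\mathsf B-\mathsf B^T$ are sums of two eigenvalues of $\mathsf B$, so this matrix is invertible. Thus $\operatorname{Im}\beta$ is nonzero on some plane. By the Cauchy--Schwarz inequality, $\operatorname{Re}\beta$ is positive definite on that plane. Choose a basis $X,Y$ of the plane that is orthonormal for $\operatorname{Re}\beta$ and has $\theta=\operatorname{Im}\beta(X,Y)\in(0,1]$. Then $u=(X+iY)/\sqrt{2+2\theta}$ satisfies
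\begin{equation}\label{eq:u}
\beta(u^\dagger,u^\dagger)=1,\qquad\beta(u,u^\dagger)=0,\qquad\beta(u,u)=q,
\end{equation}
with $q=(1-\theta)/(1+\theta)$. Apply Lemma~\ref{lem:elim} to the generator $\cD$, with $W=u^\dagger\otimes\sigma_0^-+u\otimes\sigma_0^+$ and $V_A=-\cD W$. By \eqref{eq:u}, the effective dissipator is $\cD^q_{\sigma_0^-}$.

Under (N2) we have $\omega=\bra0\cdot\ket0$. The operator $u=\sigma^-/(\sum_k\|\ell_k\ket1\|^2)^{1/2}$ then satisfies \eqref{eq:u} with $q=0$. Both $u$ and $\cD u$ annihilate $\ket0$. So $W$ and $V_A$ annihilate $\ket{00}$, and $\Lambda\ket0=0$.
\end{proof}

\subsection{Lowering the temperature}

When $q>0$, we obtain an almost pure decay from a short asymmetric exclusion process. Take $k$ further qubits, with lowering operators $d_1,\dots,d_k$, and set
\[
\mathcal F=\cD^q_{d_1}+\sum_{x=1}^{k-1}\cD^q_{d_x^\dagger d_{x+1}} .
\]

\begin{lemma}\label{lem:fridge}
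Fix $0<q<1$ and let $\cL=i[H',\cdot]+\cD_{\sigma_0^-}$. The generator
\[
\cG=i[H',\cdot]+\cD^q_{d_k^\dagger\sigma_0^-}+\mu\mathcal F
\]
satisfies \eqref{eq:sim} with $s=1$, for some $k=O\big(\log((2+\|H'\|)T/\eps)\big)$ and some polynomial $\mu$. The constants depend on $q$.
\end{lemma}

\begin{proof}
In this proof $\hat n_x=d_x^\dagger d_x$. We use the exponential transform of \cite{Gartner}, namely $Q_x=q^{-(\hat n_x+\dots+\hat n_k)}$, with $Q_{k+1}=1$. The quantity $Q_x$ changes only when a particle enters or leaves the interval $[x,k]$. Therefore
\[
\mathcal FQ_1=(1-q)(1-2\hat n_1)Q_1,\qquad\mathcal FQ_x=(1-q)(\hat n_{x-1}-\hat n_x)Q_x\quad(2\le x\le k).
\]
Define
\[
P_x=\big(1-(1+q^{-x})\hat n_x\big)Q_{x+1}=\big(1-(1+q^{1-x})\hat n_x\big)Q_x .
\]
Then $\mathcal FQ_1=(1-q)P_1$ and $(1+q^{1-x})\mathcal FQ_x=(1-q)(P_x-P_{x-1})$ for $x\ge2$. With $\pi_k=1/(1+q^{-k})\le q^k$, the operator
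\[
Y=\frac{\pi_k}{1-q}\Big(Q_1+\sum_{x=2}^k(1+q^{1-x})Q_x\Big)
\]
thus satisfies $\mathcal FY=\pi_kP_k=\pi_k-\hat n_k$ and $\|Y\|\le2k/(1-q)$.

Let $\cB=q\cD_{\sigma_0^+}-\cD_{\sigma_0^-}$, so that $\|\cB\|\le4$ and $\cG X=\cL X+\hat n_k\otimes\cB X$. The corrector $\cR X=\mu^{-1}Y\otimes\cB X$ gives
\[
\cG(X+\cR X)-\cL X=\pi_k\cB X+(\cG-\mu\mathcal F)\cR X .
\]
Choose first $k$ and then $\mu$, and apply Lemma~\ref{lem:corr}.
\end{proof}

\subsection{The complete device}

\begin{theorem}\label{thm:sim}
Assume {\rm(N1)}. There is a constant $c$, depending only on the noise, with the following property. For every reservoir \eqref{eq:target}, every $T\ge1$ and every $\eps\in(0,1)$, there is a chain device with at most $3m+c\log(2mT/\eps)$ helpers and $s\le c(mT/\eps)^c$ such that, for every joint initial state,
\begin{equation}\label{eq:main}
\big\|\rho_S(st)-e^{t\cL_*}\rho_S(0)\big\|_1\le\eps\qquad(0\le t\le T).
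\end{equation}
If $e^{T\cL_*}$ maps every state to within $\eps$ of one fixed state, in trace norm, then \eqref{eq:main} holds for all $t\ge0$ with $3\eps$ in place of $\eps$.
\end{theorem}

\begin{proof}
There are at most eight simulation steps, and we allow an error $\eps/8$ in each. All groups have one element.

Apply Lemmas~\ref{lem:tags} and~\ref{lem:line} with $q=0$. This replaces $\cL$ by $i[H_3,\cdot]+\cD_{\sigma_0^-}$ and uses a row of $3m+1$ helpers. Now let $q$ be the number given by Lemma~\ref{lem:anc}. If $q=0$, that lemma completes the construction.

If $q>0$, apply Lemma~\ref{lem:fridge} with $q^2$ in place of $q$. The resulting dissipator is a sum of $k+1$ terms of type $\cD^{q^2}$. Apply Lemmas~\ref{lem:tags} and~\ref{lem:line} to this generator, now with the parameter $q$. This adds a second row of $3k+4$ helpers and leaves a single term of type $\cD^q$, on the first qubit of that row. Lemma~\ref{lem:anc} replaces this term by the ancilla.

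Place the ancilla first, then the second row with the $x$-th refrigerator qubit inserted after its $x$-th tag, and then the first row. By \eqref{eq:H3}, each term not involving $\mathbf S$ acts within five consecutive qubits. For a small enough inverse polynomial $g'$, all these terms and the $C_j$ are bounded. We have obtained a chain device with $3m+4k+5$ helpers, and \eqref{eq:main} is the dual form of \eqref{eq:sim}.

For $t>T$, apply \eqref{eq:main} to the initial state $\rho(s(t-T))$. It shows that $\rho_S(st)$ is within $2\eps$ of the fixed state, while $e^{t\cL_*}\rho_S(0)$ is within $\eps$ of it.
\end{proof}

For instance, \cite{Kashyap} encodes any polynomial-size quantum circuit in the unique equilibrium of a finite-range two-dimensional reservoir with polynomial mixing time. By Theorem~\ref{thm:sim}, one non-unital qubit and a static finite-range Hamiltonian suffice for this form of universal computation.

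\section{Exact stabilization of pure states}\label{sec:exact}

\subsection{Stabilization with helpers}

If $\pur\psi$ is an equilibrium of a reservoir, then by (F1) $\psi$ is an eigenvector of each $L_j$. Subtract the eigenvalues from the $L_j$ and compensate in $h$, which preserves locality. After rescaling time by a constant, the reservoir is in \emph{standard form}:
\[
L_j\psi=0\quad\text{for all }j,\qquad h\psi\in\mathbb C\psi .
\]
We say that it \emph{stabilizes $\psi$ in time $\tau\ge1$} if, in addition, $e^{\tau\cL}\pur\psi\ge3/4$.

Each step of Section~\ref{sec:constr} is approximate. However, each step preserves the target exactly, so the errors affect only the speed of convergence.

\begin{theorem}\label{thm:exact}
Assume {\rm(N1)} and {\rm(N2)}. Let a reservoir \eqref{eq:target} in standard form stabilize $\psi$ in time $\tau$. Then there is a chain device with $3m+1$ helpers whose unique equilibrium is the pure state $\Psi=\ket0\otimes\ket{0\cdots0}\otimes\psi$. For every initial state,
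\begin{equation}\label{eq:exp}
1-\bra\Psi\rho(t)\ket\Psi\le2^{-\lfloor t/t_*\rfloor},\qquad t_*\le c(m\tau)^c,
\end{equation}
where $c$ depends only on the noise. The same bound holds for the device built from any partition into groups.
\end{theorem}

\begin{proof}
Use the four steps of Lemmas~\ref{lem:tags}, \ref{lem:line} and~\ref{lem:anc}, with $q=0$, initial horizon $\tau$, and error $\eps=1/56$ in each step. Let $\cG$ be the resulting generator, $s$ the total slowdown, and $t_*=s\tau$.

The operators $f_a$, $\sigma_x^-$, $K$, $V_A$, $\Lambda$ and $\ell_k$ all annihilate $\Psi$, and $h\Psi\in\mathbb C\Psi$. By \eqref{eq:H3}, $\Psi$ is an equilibrium.

Let $\Pi_S=1-\pur\psi$. Let $\Pi_{\rm tag}$, $\Pi_{\rm line}$ and $\Pi_A$ project onto the orthogonal complements of the all-zero states of the tags, the line and the ancilla. Then
\begin{equation}\label{eq:union}
1-\pur\Psi\le\Pi_S+\Pi_{\rm tag}+\Pi_{\rm line}+\Pi_A,
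\end{equation}
and the four simulations give $\|e^{t_*\cG}\Pi_S\|\le1/4+4\eps$.

For the other projectors we use the following consequence of contractivity and Duhamel's formula. If $\mathcal M$ and $\mathcal M_0$ are generators and $\Pi$ is a projector, then
\begin{equation}\label{eq:fast}
\|e^{t\mathcal M}\Pi\|\le\|e^{t_0\mathcal M_0}\Pi\|+t_0\|\mathcal M-\mathcal M_0\|\qquad(t\ge t_0).
\end{equation}
\begin{itemize}
\item For the tags, take $\mathcal M=\cL_1$ and $\mathcal M_0=\lambda\cE$. Since $\cE(1-o_a)=-(1-o_a)$, the first term is at most $\eps$ for $t_0=\ln(p/\eps)/\lambda$. The difference $\mathcal M-\mathcal M_0$ does not depend on $\lambda$.
\item For the line, take $\mathcal M=\cL_3$ and $\mathcal M_0=\cG_0$. Since $\Pi_{\rm line}\le\sum_xb_x^\dagger b_x$, Lemma~\ref{lem:relax} allows $t_0=12\nu^4\ln(6\nu/\eps)$. The difference is at most a polynomial times $g$.
\item For the ancilla, take $\mathcal M=\cG$ and $\mathcal M_0=\sum_k\cD_{\ell_k}$. A constant $t_0$ suffices, and the difference is at most a polynomial times $g'$.
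\end{itemize}
Choose $\lambda$, $\Omega$, $1/g$ and $1/g'$ in this order, each polynomial and sufficiently large. In each of the three cases, $t_0$ is then smaller than the relevant horizon and the right side of \eqref{eq:fast} is at most $2\eps$. These bounds pass through the remaining three, one and zero simulation steps respectively; note that $\Pi_{\rm tag}$ commutes with $K$.

By \eqref{eq:union}, the positive operator $Q_t=e^{t\cG}(1-\pur\Psi)$ satisfies
\[
\|Q_{t_*}\|\le1/4+(4+5+3+2)\eps=1/2 .
\]
Since $\Psi$ is an equilibrium, $\bra\Psi Q_{t_*}\ket\Psi=0$. Hence $Q_{t_*}\le\frac12(1-\pur\Psi)$. Iterating this inequality and using contractivity proves \eqref{eq:exp}, which also gives uniqueness.
\end{proof}

\subsection{Which states can be stabilized}

To apply Theorem~\ref{thm:exact} widely, we need a general reservoir with few noise operators.

\begin{lemma}\label{lem:flag}
Let $N_1,\dots,N_p$ have common kernel $\mathbb C\psi$, and let the operators $B_a,B'_a$, $1\le a\le p$, generate the full matrix algebra. Add $p$ qubits, called flags. Consider the generator with no Hamiltonian and noise operators
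\[
\sigma_a^-,\qquad\sigma_a^-\sigma_{a\pm1}^+,\qquad\sigma_a^+\otimes N_a,\qquad\hat n_a\otimes B_a,\qquad\hat n_a\otimes B'_a,
\]
where terms with an index out of range are omitted. It is in standard form and stabilizes $\Phi=\ket{0\cdots0}\otimes\psi$ in some finite time $\tau$.
\end{lemma}

\begin{proof}
All the noise operators annihilate $\Phi$. We claim that every nonzero subspace $\cK$ invariant under them contains $\Phi$.

By lowering flags, we find a nonzero vector $\ket{0\cdots0}\otimes\varphi$ in $\cK$. If $\varphi\in\mathbb C\psi$, the claim follows. Otherwise $N_a\varphi\ne0$ for some $a$. Let $\cK_a$ be the space of vectors $\eta$ such that $\sigma_a^+\ket{0\cdots0}\otimes\eta\in\cK$. It contains $N_a\varphi$. The hopping operators show that $\cK_a$ does not depend on $a$, so it is invariant under all the $B_a$ and $B'_a$. It therefore contains $\psi$, and lowering the flag gives $\Phi\in\cK$.

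Suppose that there is a second equilibrium. Subtract from it the largest multiple of $\pur\Phi$ that leaves it positive. After normalization we get an equilibrium whose support does not contain $\Phi$, contrary to (F1) and the claim. So the equilibrium is unique, and (F2) applies.
\end{proof}

\begin{theorem}\label{thm:char}
Let $\cV$ be a linear space of operators on $\mathbf S$ that contains the identity, is closed under adjoints, and generates the full matrix algebra. A unit vector $\psi$ is stabilized by some $\cV$-admissible device, with helpers allowed, if and only if {\rm(N1)}, {\rm(N2)} and \eqref{eq:ann} hold.
\end{theorem}

\begin{proof}
Necessity was proved in Propositions~\ref{prop:noise} and~\ref{prop:ann}. For sufficiency, choose operators of norm at most one such that the $N_a$ span $\{N\in\cV:N\psi=0\}$ and the $B_a,B'_a$ span $\cV$. Apply Theorem~\ref{thm:exact} to the reservoir of Lemma~\ref{lem:flag}, and count the flags among the helpers. The Hamiltonian acts on $\mathbf S$ only through linear combinations of $1$, $N_a$, $B_a$, $B'_a$ and their adjoints. It is therefore $\cV$-admissible.
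\end{proof}

Every eigenvector for a simple eigenvalue of a Hamiltonian in $\cV$ satisfies \eqref{eq:ann}. This includes frustrated ground states and excited states. On the other hand, the GHZ state of $n$ qubits violates \eqref{eq:ann} when $\cV$ is spanned by the $k$-body operators and $2k<n$. Indeed, each of its annihilators in $\cV$ annihilates $\ket{0\cdots0}$ and $\ket{1\cdots1}$ separately.

\subsection{Removing the helpers}

In Theorem~\ref{thm:exact} the helpers converge to the state $\ket{0\cdots0}$. Their role can therefore be played by degrees of freedom of $\mathbf S$ that are in this state in the target.

Let $\mathbf S$ consist of $n$ qubits on a lattice, divided into blocks $1,\dots,p$ of bounded diameter. Assume that consecutive blocks are adjacent and that the ancilla is next to block $1$. Blocks that touch at a corner count as adjacent.

\begin{proposition}\label{prop:inside}
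Assume {\rm(N1)} and {\rm(N2)}. Suppose that a product $O$ of unitaries on the blocks maps $\psi$ to $\ket{0\cdots0}\otimes\psi'$, where the first factor contains $k_a\ge 3$ qubits of block $a$. Suppose also that $\psi'$ is stabilized in time $\tau$ by a reservoir on the other qubits, in standard form and with $h=0$. Assume that its noise operators form groups $J_a$ with $|J_a|<2^{k_a-3}$, and that those in $J_a$ act on block $a$ and the adjacent blocks.

Then a device without helpers, with a finite-range Hamiltonian and bounded terms, has $\Psi=\ket0\otimes\psi$ as its unique equilibrium. It satisfies the exponential bound in \eqref{eq:exp} with $t_*$ polynomial in $n$ and $\tau$. The constants depend only on the noise and the size of the blocks.
\end{proposition}

\begin{proof}
Among the $k_a$ qubits of block $a$, use two as the line qubits $2a-1$ and $2a$. In block $1$, use a third as qubit $0$. The remaining ones form tag $a$. Add zero operators to $J_a$ until $|J_a|+1$ equals the dimension of this tag; then $m=O(n)$.

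Theorem~\ref{thm:exact} gives a device that converges to $\ket0\otimes O\psi$. By \eqref{eq:H3}, each term of its Hamiltonian acts on one block and its neighbours, or on the ancilla and block $1$. Conjugating the Hamiltonian by $O^\dagger$ preserves this property and does not affect the noise.
\end{proof}

Consider qubits on a cube in $\mathbb Z^D$. We call $\psi$ \emph{frustration-free of range $r$} if it spans the common kernel of a family of projectors, each acting within a cube of side $r$.

\begin{theorem}\label{thm:ff}
Assume {\rm(N1)} and {\rm(N2)}. For all $r$ and $D$ there is $r'$ with the following property. For every frustration-free state $\psi$ of range $r$ on a cube in $\mathbb Z^D$, there is a device without helpers for which $\ket0\otimes\psi$ is the unique, globally attractive equilibrium. Its Hamiltonian has range $r'$ and bounded terms, and the ancilla sits at a corner of the cube.
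\end{theorem}

\begin{proof}
Choose $R\ge2r$ so large that
\[
\big(1-2^{-r^D}\big)^{\lfloor R/(2r)\rfloor^D}\le2^{-7}.
\]

Suppose first that the side of the cube is less than $2R$. Then the range is no restriction, provided that $r'>2R$. Map $\psi$ to $\ket{0\cdots0}$ by a unitary, and use all the qubits as a line with $q=0$ and no tags. Lemmas~\ref{lem:relax} and~\ref{lem:anc} give convergence, exactly as in the proof of Theorem~\ref{thm:exact}.

Otherwise, divide the cube into a grid of blocks with sides between $R$ and $2R$. Number them along a path that starts at a corner and snakes through the grid. Every site lies in the support of a nonzero projector of the family, since otherwise the common kernel would have even dimension. Each cube of side $2r$ thus contains the support of a nonzero projector, namely one that covers a central site. So each block contains $\lfloor R/(2r)\rfloor^D$ nonzero projectors with disjoint supports.

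The kernel of each of these projectors has relative dimension at most $1-2^{-r^D}$. Their common kernel in the block is therefore a nonzero subspace of relative dimension at most $2^{-7}$. A unitary on the block maps it into the subspace where seven chosen qubits are in the state $\ket0$. The product $O$ of these unitaries gives $O\psi=\ket{0\cdots0}\otimes\psi''$.

Assign each projector of the family to a block that meets its support, and let $Q_a$ be the sum of those assigned to block $a$. Define
\[
N_a=\bra{0\cdots0}\,OQ_aO^\dagger\,\ket{0\cdots0},
\]
rescaled to have norm at most one. This positive operator acts on the remaining qubits of block $a$ and of the adjacent blocks. The common kernel of the $N_a$ is $\mathbb C\psi''$. Let $B_a,B'_a$ be the clock and shift matrices on the remaining qubits of block $a$; they generate all operators on those qubits.

Use one of the seven chosen qubits of each block as its flag. Lemma~\ref{lem:flag} gives a reservoir with at most six noise operators per block. Proposition~\ref{prop:inside} applies with $k_a=6$.
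\end{proof}

\section{Examples}\label{sec:examples}

Lemma~\ref{lem:flag} gives no bound on $\tau$, so Theorem~\ref{thm:ff} gives no bound on the convergence time. We now supply such a bound for two families of states.

A \emph{normal matrix product state} on $n$ qubits is a nonzero vector of the form
\[
\psi\propto\sum_{i_1,\dots,i_n}\bra{v_L}A^{i_1}\cdots A^{i_n}\ket{v_R}\,\ket{i_1\cdots i_n},
\]
where $A^0,A^1$ are fixed $\chi\times\chi$ matrices and $v_L,v_R$ are fixed nonzero vectors. Normality means that, in a suitable gauge, the powers of $X\mapsto\sum_iA^iXA^{i\dagger}$ converge to $X\mapsto\varrho\operatorname{tr}X$, with $\varrho$ diagonal and positive definite.

The \emph{planar toric code state} has one qubit on each edge of a finite square grid. It is the uniform superposition of all cuts of the grid.

\begin{theorem}\label{thm:ex}
Assume {\rm(N1)} and {\rm(N2)}. Let $\psi$ be a normal matrix product state or the planar toric code state on $n$ qubits. Then a device without helpers stabilizes $\psi$ and satisfies the exponential bound in \eqref{eq:exp}, with $\Psi=\ket0\otimes\psi$ and $t_*$ polynomial in $n$. The range of its Hamiltonian and the norms of the terms are bounded independently of $n$.
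\end{theorem}

\begin{proof}
Bounded values of $n$ are handled as in the proof of Theorem~\ref{thm:ff}. For large $n$ we verify the hypotheses of Proposition~\ref{prop:inside}, with blocks of side between $R$ and $2R$ for a large constant $R$.

\smallskip\noindent
\emph{Matrix product states.} We use the blocking procedure of \cite{RG}. On a block of length $l$, the vectors
\[
\varrho_\alpha^{-1/2}\sum_{i_1,\dots,i_l}(A^{i_1}\cdots A^{i_l})_{\alpha\beta}\ket{i_1\cdots i_l}
\]
have a Gram matrix that tends to the identity as $l\to\infty$. On the two end blocks the same holds, up to a scalar, after one index is contracted with $v_L$ or $v_R$. By polar decomposition, unitaries on the blocks map $\psi$ to $\ket{0\cdots0}\otimes\psi'$, where
\[
\psi'\propto\Theta\,\phi^{\otimes(p-1)},\qquad\Theta=\bigotimes_a\Theta_a,\qquad\phi=\sum_\alpha\sqrt{\varrho_\alpha}\ket{\alpha\alpha}.
\]
The $a$-th copy of $\phi$ lives on a \emph{bond}, made of one register of $\lceil\log_2\chi\rceil$ qubits in block $a$ and one in block $a+1$. The operator $\Theta_a$ acts on the registers of block $a$. It is extended by the identity on unused levels, and it tends to the identity as $R\to\infty$.

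Let $\mathbb E_a=\bra\phi\cdot\ket\phi$ be the partial expectation over bond $a$, and let $\Delta_a=1-\mathbb E_a$. The generator $-\Delta_a$ has the noise operators $1-\pur\phi$ and $\ket\phi\bra{\phi_k}$, where $(\phi_k)$ is an orthonormal basis of $\phi^\perp$. Replace each such operator $G$ by $\Theta G\Theta^{-1}$. The new operators act on blocks $a$ and $a+1$ and annihilate $\psi'$. Their number per block does not depend on $R$, so $|J_a|<2^{k_a-3}$ for large $R$. They define a generator
\[
\cL=\sum_a(-\Delta_a+\cB_a),
\]
where $\cB_a$ acts on the bonds $a-1,a,a+1$, and $\|\cB_a\|\le1/36$ for large $R$.

We bound its convergence time by an oscillation estimate of the kind used in \cite{MZ}. The map $\cB_a$ vanishes on operators that are trivial on its three bonds. Hence $\|\cB_aX\|\le\frac1{36}\sum_{|a'-a|\le1}\|\Delta_{a'}X\|$. Moreover, $\cL^{(a)}=\cL+\Delta_a-\sum_{|a'-a|\le1}\cB_{a'}$ is a generator that does not act on bond $a$, and
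\[
\Delta_a\cL=(\cL^{(a)}-1)\Delta_a+\sum_{|a'-a|\le1}\Delta_a\cB_{a'} .
\]
Since $\|\Delta_a\|\le2$, Duhamel's formula shows that $y(t)=\sum_a\|\Delta_ae^{t\cL}X\|$ satisfies
\[
y(t)\le e^{-t}y(0)+\frac12\int_0^te^{-(t-u)}y(u)\,du .
\]
So $y(t)\le2p\,e^{-t/2}\|X\|$, and $e^{t\cL}X$ is within $y(t)$ of a scalar. For $X=\pur{\psi'}$, the expectation of $e^{t\cL}X$ in $\psi'$ equals one. Thus $e^{t\cL}X\ge1-4p\,e^{-t/2}$. After the noise operators are rescaled to norm at most one, we get $\tau=O(\log n)$.

\smallskip\noindent
\emph{Toric code.} In a cut, the bit on an edge is the sum of the other bits around an adjacent face. CNOT gates from those edges therefore put the edge in the state $\ket0$. They leave the uniform superposition of the cuts of the graph with that edge deleted, as in \cite{DKLP}. Delete in this way $k_a$ well-separated edges in the interior of block $a$, with $k_a$ a fixed small fraction of $R^2$. The remaining graph is planar and connected, and its bounded faces have at most six edges.

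Its state $\psi'$ spans the common kernel of the commuting projectors
\[
Q_v=\tfrac12\Big(1-\prod_{e\ni v}\sigma^x_e\Big),\qquad Q_f=\tfrac12\Big(1-\prod_{e\in f}Z_e\Big).
\]
Here $v$ runs over the vertices other than a fixed root, and $f$ over the bounded faces. Let $d(v)$ be the distance to the root, and $d(f)$ the distance to the outer face in the dual graph. Choose edges $e(v)$ and $e(f)$ that lead one step closer. Take the noise operators $Z_{e(v)}Q_v$ and $\sigma^x_{e(f)}Q_f$. There are $O(R^2)$ of them per block, which is less than $2^{k_a-3}$ for large $R$.

Each jump lowers $Y=\sum_vd(v)Q_v+\sum_fd(f)Q_f$ by at least one. Hence
\[
\cL Y\le-\sum_vQ_v-\sum_fQ_f\le-Y/n .
\]
Since $1-\pur{\psi'}\le Y\le n^2$, we obtain $\tau=O(n\log n)$.
\end{proof}

\section{Conclusions}

The two conditions on the ancilla noise that are necessary for stabilizing one qubit turn out to be sufficient for many-body stabilization by static local Hamiltonians. With noiseless helpers, non-unitality alone gives approximate access to every Markovian reservoir at polynomial cost. A common eigenvector makes the stabilization of pure states exact. For frustration-free qubit states, the system itself can supply the helpers.

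The construction uses couplings whose strengths span a large polynomial range. Noise on the other qubits is tolerated only at inverse polynomial rates: an extra generator of norm $\eta$ adds at most $sT\eta$ to the error in \eqref{eq:main}. Two questions remain open. The first is how close a static local Hamiltonian can come to the linear lower bound that follows from Proposition~\ref{prop:noise}. The second is whether the helpers can be removed with only polynomial loss of speed for every frustration-free state.

\appendix
\section{Decay along the line}\label{app}

By \eqref{eq:linear}, $e^{t\cG_0}b_y=\sum_x\xi_x(t)b_x$, where the real vector $\xi$ solves
\[
\dot\xi_x=\xi_{x+1}-\xi_{x-1}-\Gamma\delta_{x0}\,\xi_0\qquad(0\le x<\nu).
\]
We set $\xi_x=0$ outside this range. The anticommutation relations give $\|\sum_x\xi_xb_x\|=|\xi|$, and $\frac d{dt}|\xi|^2=-2\Gamma\xi_0^2\le-\xi_0^2$.

Put $\eta_x=\xi_x^2+\xi_{x-1}\xi_{x+1}$ and
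\[
E=\sum_{x=0}^{\nu-1}\eta_x=\frac12\sum_{x\in\mathbb Z}(\xi_{x-1}+\xi_{x+1})^2 .
\]
The term $x=0$ of the last sum gives $\xi_1^2\le2E$. Each $\xi_x$ is an alternating sum of at most $\nu$ of the quantities $\xi_{y-1}+\xi_{y+1}$, so $|\xi|^2\le2\nu^2E$.

For $0\le x\le\nu-2$ we have $\frac d{dt}(\xi_x\xi_{x+1})=\eta_{x+1}-\eta_x-\Gamma\delta_{x0}\,\xi_0\xi_1$. Therefore $I=\sum_{x=0}^{\nu-2}(\nu-1-x)\xi_x\xi_{x+1}$ satisfies
\[
\dot I=E-\nu\xi_0^2-\Gamma(\nu-1)\xi_0\xi_1\ge\tfrac12E-2\nu^2\xi_0^2,
\]
where we used $\nu|\xi_0\xi_1|\le\nu^2\xi_0^2+\xi_1^2/4$. Since $|I|\le\nu|\xi|^2$, the function $\Xi=|\xi|^2-I/(2\nu^2)$ lies between $\frac12|\xi|^2$ and $\frac32|\xi|^2$. It obeys
\[
\dot\Xi\le-\frac E{4\nu^2}\le-\frac{|\xi|^2}{8\nu^4}\le-\frac\Xi{12\nu^4}.
\]
Hence $|\xi(t)|^2\le3e^{-t/(12\nu^4)}|\xi(0)|^2$.

\end{document}
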